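# SHARP CONDITIONS FOR CYCLIC COORDINATE DESCENT TO OUTPERFORM RANDOMIZED COORDINATE DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gürbüzbalaban, Ozdaglar, Parrilo and Vanli showed that cyclic coordinate descent (CCD) is asymptotically faster than randomized coordinate descent (RCD) on quadratics whose Hessian is an M-matrix or is consistently ordered. We sharpen their theorem and extend it to arbitrary signs. For M-matrices, we find the exact range of the rate of CCD for every sparsity graph, update order and smallest eigenvalue $\mu$. The best guarantee among all orders is determined by the circular chromatic number of the graph. For arbitrary positive definite Hessians swept along a $k$-coloring, we prove that the $k\times k$ equicorrelation matrix is the exact worst case, for every $\mu$ and every step size. With exact minimization, the spectral radius of CCD is then at most $(1-\mu)^{2\sin^2(\pi/k)}$, and the exponent is optimal. Consequently, CCD beats RCD on all $k$-colored problems if and only if $k\le4$. This covers every Hessian with a planar sparsity graph.

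## 1. Introduction.

We study coordinate descent for the problem

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TAx,\tag{1.1}$$

where $A$ is positive definite with unit diagonal and smallest eigenvalue $\mu$. Each iteration minimizes the objective along one coordinate. The *cyclic* method (CCD) visits the coordinates in a fixed order, and the *randomized* method (RCD) samples them uniformly and independently [11]. Over $n$ iterations, the asymptotic contraction factor of the expected RCD iterate is $(1-\mu/n)^n>1-\mu$. The corresponding factor for CCD is the spectral radius of the Gauss–Seidel matrix $C$.

Gürbüzbalaban, Ozdaglar, Parrilo and Vanli [5, Theorem 4.10] proved that if $A$ is an irreducible M-matrix and $n\ge2$, then

$$(1-\mu)^2\le\rho(C)\le\frac{1-\mu}{1+\mu},\tag{1.2}$$

so that CCD is the faster method. As estimates for Gauss–Seidel, these inequalities go back to Kahan [7] and Varga [14]. For consistently ordered matrices, whose graphs are bipartite, $\rho(C)=(1-\mu)^2$ regardless of signs [17], [5, Theorem 4.5].

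In the other direction, Sun and Ye [13] showed that CCD can be about $n^2/(2\pi^2)$ times slower than RCD on the equicorrelation matrix $\mu I+(1-\mu)\mathbb 1\mathbb 1^T$. They proved a general bound matching this up to a constant factor. Matrices with constant off-diagonal entries were studied further in [6, 9]. More recently, Kwon [8] compared cyclic and random scans of $d$ blocks for Markov chains, with a worst-case loss of the optimal order $d^2$. Yu and Diakonikolas [18] bounded the rate of the equivalent Kaczmarz method through the norm of the triangular part of $A$, and deduced that the cyclic order wins for weakly correlated rows. These results do not identify the exact worst case for a given $\mu$, either among M-matrices or in general.

We determine both worst cases. They are expressed through the *imbalance* $\sigma\in[2,n]$ of the update order (Definition 4.1). It equals $2$ for consistent orders, and is at most $k$ when the color classes of a proper $k$-coloring are swept one after another.

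*i)* For M-matrices, the upper bound in (1.2) can be replaced by the strictly smaller root $\lambda\in(0,1)$ of

$$\lambda^{-1/\sigma}+\lambda^{-(1-1/\sigma)}=\frac2{1-\mu}.$$

The resulting interval is exact for every graph, every order and every $\mu$ (Theorem 4.5). This identifies the minimax order on any graph, whereas the characterization of the best order in [5] requires a bipartite graph. We also show that the advantage over RCD holds on almost every sample path.

*ii)* With no sign condition, if $\sigma\le k$ for an integer $k$, then $\rho(C)$ is at most its value on the $k\times k$ equicorrelation matrix with the same $\mu$. The same is true for every step size (Theorem 4.12). Taking $k=n$ shows that the example of [13] is exactly extremal. We deduce that CCD beats RCD whenever $\sigma\le4$, and that four cannot be replaced by five (Corollary 4.14).

Several ingredients are classical. The link between cycle imbalance and coloring is due to Minty [10] and to Goddyn, Tarsi and Zhang [4]. Diagonal scaling along an ordering vector comes from Young [17], and cycle means were applied to iteration matrices in [2]. The small-$\mu$ behavior of CCD on the equicorrelation matrix is from [13]. To our knowledge, the two extremal theorems are new.

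**Outline:** Sections 2 and 3 define the methods and their rates and give an example. Section 4 contains the main results, and Section 5 evaluates them in concrete cases. Two proofs are deferred to the appendices.

**Notation:** Inequalities between matrices or vectors are entrywise. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb 1$ for the all-ones vector and $\mathrm i$ for the imaginary unit. The *graph of* $A$ has vertices $1,\dots,n$ and an edge $\{i,j\}$ whenever $i\ne j$ and $A_{ij}\ne0$.

## 2. Coordinate Descent Methods.

The following normalization can be arranged by diagonal scaling for every non-diagonal positive definite matrix.

**Assumption 1.** *The matrix $A\neq I$ is real, symmetric and positive definite, with unit diagonal and smallest eigenvalue $\mu$.*

Since $\operatorname{tr}A=n$, we have $0<\mu<1$. Throughout, we write

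$$r=1-\mu,\qquad B=I-A=L+L^T,$$

with $L$ strictly lower triangular. The largest eigenvalue of $B$ is $r$.

An update of coordinate $i$ with step size $\omega\in(0,2)$ replaces $x_i$ by $x_i-\omega(Ax)_i$. Exact minimization is the case $\omega=1$, which we use unless stated otherwise.

- CCD updates the coordinates $1,\dots,n$ in turn. Other orders are covered by relabeling. One epoch multiplies $x$ by
$$C_\omega=C_\omega(A)=(I-\omega L)^{-1}\big((1-\omega)I+\omega L^T\big),$$
and we put $C=C_1$. The Ostrowski–Reich theorem [15] states that $\rho(C_\omega)<1$ under Assumption 1. For $\lambda\ne0$, the equation $C_\omega z=\lambda z$ is equivalent to
$$\big(1+(\omega-1)\lambda^{-1}\big)z=\omega\,(L+\lambda^{-1}L^T)z.\tag{2.1}$$
- An epoch of $n$ RCD updates multiplies $\mathbb Ex$ by $R=(I-A/n)^n$. The eigenvalues of $A$ lie in $[\mu,n)$, so $\rho(R)=(1-\mu/n)^n$.

## 3. Comparing the Rates of CCD and RCD.

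### 3.1. Asymptotic Rates.

Following [5], we measure the two methods by $\mathcal R(C)=-\log\rho(C)$ and $\overline{\mathcal R}(R)=-\log\rho(R)$. A larger rate means a faster method. Since $\mathbb E\|x\|\ge\|\mathbb Ex\|$, measuring RCD by its expected distance to the solution could only lower its rate. We have

$$\frac{\mathcal R(C)}{\overline{\mathcal R}(R)}=\nu_n\,\frac{\log\rho(C)}{\log(1-\mu)},\qquad\nu_n:=\frac{\log(1-\mu)}{n\log(1-\mu/n)}>1,\tag{3.1}$$

and $\nu_n\to1$ as $\mu\to0$.

### 3.2. A Motivating Example.

Let $n=3$ and let all off-diagonal entries of $A$ equal $c$. The nonzero eigenvalues of $C$ solve

$$\lambda^2-(3c^2-c^3)\lambda+c^3=0.$$

Both $c=-1/4$ and $c=1/2$ give $\mu=1/2$ and $\rho(R)\approx0.579$.

The first choice is an M-matrix with $\rho(C)\approx0.263$, well below the bound $1/3$ in (1.2). The second belongs to none of the classes in [5]. It has $\rho(C)=2^{-3/2}\approx0.354$, so (1.2) fails, yet CCD still wins. We will see that these two matrices are the worst cases, with and without the sign condition, among all 3-colored problems of any dimension with $\mu=1/2$.

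## 4. Exact Worst Cases for Deterministic Orders.

### 4.1. The Imbalance of an Order.

**Definition 4.1 (Imbalance).** *Let $G$ be a graph on $\{1,\dots,n\}$ with at least one edge. A step $i\to j$ along an edge is an ascent if $i<j$ and a descent otherwise. For a closed walk $W$ with $|W|\ge2$ steps, let $d(W)\ge1$ be its number of descents. The imbalance is*

$$\sigma=\sigma(G)=\max_W\frac{|W|}{d(W)}.$$

*The imbalance of a matrix is that of its graph.*

The steps of a closed walk split into cycles, where an edge traversed back and forth counts as a cycle of length two. So the maximum is attained on a cycle, and $2\le\sigma\le n$. The next lemma is the potential argument underlying [4, 10].

**Lemma 4.2.** *For real $s\ge2$, we have $\sigma\le s$ if and only if there are real numbers $t_1,\dots,t_n$ such that*

$$1\le t_j-t_i\le s-1\quad\text{for every edge }\{i,j\}\text{ with }i<j.\tag{4.1}$$

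*If $s$ is an integer, the $t_i$ can be chosen to be integers.*

*Proof.* Suppose (4.1) holds. An ascent raises $t$ by at least $1$, and a descent lowers it by at most $s-1$. Summing around a closed walk gives

$$0\ge\big(|W|-d(W)\big)-(s-1)d(W)=|W|-s\,d(W).\tag{4.2}$$

Hence $\sigma\le s$.

Conversely, let $\sigma\le s$. Give ascents weight $1$ and descents weight $1-s$. No closed walk has positive weight, so the walks ending at $j$, including the empty walk, have a maximum weight $t_j$. For an edge with $i<j$, extending a walk by one step gives $t_j\ge t_i+1$ and $t_i\ge t_j+1-s$. These weights are integers when $s$ is. ∎

For $s=2$, (4.1) is Young's condition for a consistent order.

The *circular chromatic number* $\chi_c(G)$ is the least $s$ for which there are $c_1,\dots,c_n\in[0,s)$ with $1\le|c_i-c_j|\le s-1$ on every edge. Its ceiling is the chromatic number [16]. Sorting the vertices by such numbers $c_i$ gives an order satisfying (4.1). Conversely, reducing a solution of (4.1) modulo $s$ gives such numbers. This recovers the identity of [4],

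$$\min_{\text{orders}}\sigma=\chi_c(G).\tag{4.3}$$

In particular, sorting by the colors of a proper $k$-coloring gives $\sigma\le k$.

### 4.2. Convergence Rate of CCD for M-Matrices.

#### 4.2.1. Definition & Properties.

Under Assumption 1, $A$ is an M-matrix exactly when $B\ge0$. The following function will replace the upper bound in (1.2).

**Definition 4.3.** *For $s\ge2$ and $\mu\in(0,1)$, let $h_s(\mu)$ be the unique $\lambda\in(0,1)$ satisfying*

$$\lambda^{-1/s}+\lambda^{-(1-1/s)}=2/r.\tag{4.4}$$

With $\lambda=e^{-2a}$ and $\beta=1-2/s\in[0,1)$, this equation reads

$$r\,e^a\cosh(\beta a)=1.\tag{4.5}$$

The left side is strictly increasing in $a\in\mathbb R$, equals $r$ at $a=0$ and is unbounded. So the root exists and is unique.

**Lemma 4.4.** *The function $s\mapsto h_s(\mu)$ increases strictly from $h_2(\mu)=(1-\mu)^2$ to the limit $(1-\mu)/(1+\mu)$ as $s\to\infty$. Moreover,*

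$$(r/2)^{s/(s-1)}\le h_s(\mu)\le r^{s/(s-1)}.\tag{4.6}$$

*Proof.* For $a>0$, the left side of (4.5) is strictly increasing in $\beta\in[0,1]$. Hence its root $a$ decreases strictly and continuously in $\beta$. The values $\beta=0$ and $\beta=1$ give $\lambda=r^2$ and $\lambda=r/(2-r)$. For (4.6), note that the second term in (4.4) is at least the first, so it lies between $1/r$ and $2/r$. ∎

#### 4.2.2. Convergence Rates.

**Theorem 4.5.**

*(i) Suppose Assumption 1 holds and $A$ is an M-matrix of imbalance $\sigma$. Then*

$$(1-\mu)^2\le\rho(C)\le h_\sigma(\mu)<\frac{1-\mu}{1+\mu}.\tag{4.7}$$

*(ii) Fix $\mu\in(0,1)$ and a graph $G$ of imbalance $\sigma$. Consider the M-matrices satisfying Assumption 1 with this $\mu$ whose graph is contained in $G$. The set of their values of $\rho(C)$ is exactly $[(1-\mu)^2,h_\sigma(\mu)]$. Every interior value is attained by a matrix whose graph equals $G$.*

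*Proof.* Take $t$ from Lemma 4.2 with $s=\sigma$, and put $\beta=1-2/\sigma$. For $a\in\mathbb R$, define

$$T=\operatorname{diag}\big(e^{2at_i/\sigma}\big),\qquad M=T\,(L+e^{2a}L^T)\,T^{-1}.$$

By (2.1), $Cz=e^{-2a}z$ if and only if $y=Tz$ satisfies $My=y$. For an edge with $i<j$, put $u=(t_j-t_i)/\sigma$. Then

$$M_{ji}=B_{ij}e^{2au},\qquad M_{ij}=B_{ij}e^{2a(1-u)}.\tag{4.8}$$

All other entries of $M$ vanish. By (4.1), $|1-2u|\le\beta$, and therefore

$$M_{ij}+M_{ji}=2B_{ij}e^a\cosh\big((1-2u)a\big)\le2B_{ij}e^a\cosh(\beta a).$$

(i) The matrices $A$ and $C$ decompose over the connected components of the graph. Some component with at least two vertices has smallest eigenvalue $\mu$. Applying (1.2) to it gives the lower bound.

Since $C=(I+L+\dots+L^{n-1})L^T\ge0$, the Perron–Frobenius theorem gives a nonnegative eigenvector $z$ for the eigenvalue $\rho(C)=e^{-2a}$. With $y=Tz\ge0$,

$$\|y\|^2=y^TMy\le e^a\cosh(\beta a)\,y^TBy\le r\,e^a\cosh(\beta a)\,\|y\|^2.$$

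Thus $a$ is at least the root of (4.5), which means $\rho(C)\le h_\sigma(\mu)$. The last inequality in (4.7) follows from Lemma 4.4.

(ii) Deleting edges cannot increase the imbalance, so all values lie in the stated interval. A single edge with $B_{ij}=r$ gives $\rho(C)=r^2$. This settles the case $\sigma=2$.

If $\sigma>2$, choose a cycle $W$ with $|W|=\sigma d(W)$. It has at least three vertices. Put $B_{ij}=r/2$ on its edges and $B_{ij}=0$ elsewhere, so that $A$ has smallest eigenvalue $\mu$. Let $a$ solve (4.5).

Equality holds in (4.2) for $W$. Hence each ascent of $W$ raises $t$ by exactly $1$, and each descent lowers it by exactly $\sigma-1$. In either case, (4.8) shows that a step $i\to j$ of $W$ has

$$M_{ji}=\tfrac r2e^{2a/\sigma},\qquad M_{ij}=\tfrac r2e^{2a(1-1/\sigma)}.$$

Each row of $M$ indexed by a vertex of $W$ contains one entry of each kind, and so sums to $1$ by (4.4). Thus $M$ fixes the indicator vector of the vertices of $W$. It follows that $h_\sigma(\mu)$ is an eigenvalue of $C$, and the upper endpoint is attained.

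Finally, the matrices under consideration are $A=I-rQ/\rho(Q)$, where $Q$ ranges over the convex set of nonzero, symmetric, nonnegative matrices supported on the edges of $G$. The map $Q\mapsto\rho(C)$ is continuous, so its image is the whole interval. The matrices $Q$ that are positive on every edge form a dense convex subset. Their image is a dense subinterval and hence contains the interior. ∎

**Remark 1.** The maximum of $\rho(C)$ over all $n\times n$ M-matrices with a given $\mu$ is therefore $h_n(\mu)$. For $n\ge3$, it is attained by the irreducible matrix with equal weights on the cycle $1,2,\dots,n,1$. By (4.6), the ratio of $h_n(\mu)$ to the upper bound in (1.2) tends to $0$ as $\mu\to1$.

The next corollary improves the factor $\nu_n$ in [5, Corollary 4.11].

**Corollary 4.6.** *Under the hypotheses of Theorem 4.5(i),*

$$\frac n{n-1}\,\nu_n\le\frac\sigma{\sigma-1}\,\nu_n\le\frac{\mathcal R(C)}{\overline{\mathcal R}(R)}\le2\nu_n.$$

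*For every graph and order, $\sigma/(\sigma-1)$ is the largest constant for which the middle inequality holds for all M-matrices with that graph.*

*Proof.* Combine (3.1), (4.6) and (4.7). Optimality follows from Theorem 4.5(ii), since (4.6) gives $\log h_\sigma(\mu)/\log r\to\sigma/(\sigma-1)$ as $\mu\to1$. ∎

**Corollary 4.7.** *Fix $\mu$ and a graph $G$ with at least one edge. Let $C^\pi$ be the CCD matrix for the order $\pi$. With the supremum taken over M-matrices that satisfy Assumption 1 and have graph $G$,*

$$\min_\pi\ \sup_A\ \rho(C^\pi)=h_{\chi_c(G)}(\mu).$$

*An order attains the minimum if and only if its imbalance is $\chi_c(G)$.*

*Proof.* By Theorem 4.5, the supremum for an order of imbalance $\sigma$ is $h_\sigma(\mu)$. Apply (4.3) and the strict monotonicity in Lemma 4.4. ∎

An expectation can be dominated by rare slow runs, so Corollary 4.6 does not by itself compare CCD with a typical run of RCD. The following result, proved in Appendix B, does.

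**Proposition 4.8.** *Under the hypotheses of Theorem 4.5(i), let $\Pi_N$ be the random matrix that maps $x^0$ to the $N$th RCD iterate. Almost surely,*

$$\lim_{\ell\to\infty}-\frac1\ell\log\|\Pi_{\ell n}\|\ \le\ -\log(1-\mu)\ \le\ \Big(1-\frac1\sigma\Big)\mathcal R(C).$$

**Remark 2.** Conjugating $A$ by a diagonal matrix of signs preserves its graph, $\mu$, $\rho(C)$ and $\|\Pi_N\|$. The results of this subsection therefore also hold for the non-frustrated matrices of [5, Section 4.3].

### 4.3. Convergence Rate of CCD for Arbitrary Signs.

#### 4.3.1. Definition & Properties.

Without a sign condition, the dominant eigenvalue of $C$ may be complex and Perron–Frobenius theory does not apply. We instead compare its location with the zeros of one polynomial.

**Definition 4.9.** *For an integer $k\ge2$, $\mu\in(0,1)$ and $\omega\in(0,2)$, let*

$$E_k=\mu I+r\,\mathbb 1\mathbb 1^T\in\mathbb R^{k\times k},\qquad f(\zeta)=1+\omega r\sum_{m=1}^{k-1}\zeta^m+(\omega-1)\zeta^k.$$

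The matrix $E_k$ satisfies Assumption 1 with smallest eigenvalue $\mu$, and its imbalance is $k$.

**Lemma 4.10.** *Suppose Assumption 1 holds and $\sigma\le k$. If $\lambda\ne0$ is an eigenvalue of $C_\omega$, then $0$ lies in the convex hull of $\{f(\zeta):\zeta^k=\lambda^{-1}\}$.*

*Proof.* Take integers $t_i$ satisfying (4.1) with $s=k$. Let $m_{ij}\in\{0,\dots,k-1\}$ be the residue of $t_i-t_j$ modulo $k$. If $i$ and $j$ are adjacent, then $m_{ij}\ne0$, and

$$m_{ij}=t_i-t_j\ \text{ for }i>j,\qquad m_{ij}=k+t_i-t_j\ \text{ for }i<j.$$

Fix $\zeta$ with $\zeta^k=\lambda^{-1}$. The substitution $y_i=\zeta^{t_i}z_i$ turns (2.1) into the equivalent system

$$\big(1+(\omega-1)\zeta^k\big)y_i+\omega\sum_{j\ne i}A_{ij}\zeta^{m_{ij}}y_j=0,\qquad i=1,\dots,n.\tag{4.9}$$

Take a solution $y\in\mathbb C^n$ with $\|y\|=1$. The matrix $H=(A-\mu I)/r$ is positive semidefinite with unit diagonal. Define

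$$b_m=\sum_{i,j:\ m_{ij}=m}\overline{y_i}\,H_{ij}\,y_j,\qquad m=0,\dots,k-1.$$

Distinct indices with $m_{ij}=0$ are not adjacent, so $b_0=1$. Multiplying (4.9) by $\overline{y_i}$ and summing over $i$ gives

$$1+(\omega-1)\zeta^k+\omega r\sum_{m=1}^{k-1}b_m\zeta^m=0.\tag{4.10}$$

For each $k$th root of unity $\eta$, put

$$p_\eta=\frac1k\sum_{m=0}^{k-1}b_m\eta^{-m}=\frac1k\sum_{i,j}\overline{\eta^{t_i}y_i}\;H_{ij}\;\eta^{t_j}y_j\ \ge0.$$

Fourier inversion gives $b_m=\sum_\eta p_\eta\eta^m$. In particular $\sum_\eta p_\eta=1$, and (4.10) becomes $\sum_\eta p_\eta f(\eta\zeta)=0$. ∎

The key step is that such a convex combination cannot vanish on a circle smaller than the one through the nearest zero of $f$.

**Lemma 4.11.** *Let $0<|\lambda|<1$ and $\tau=|\lambda|^{-1/k}$. If $f$ has no zero in the disc $|\zeta|\le\tau$, then $0$ does not lie in the convex hull of $\{f(\zeta):\zeta^k=\lambda^{-1}\}$.*

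*Proof.* List the solutions of $\zeta^k=\lambda^{-1}$ as $\zeta_j=\tau e^{\mathrm i\varphi_j}$ with $\varphi_j=\varphi_0+2\pi j/k$. Put $F_j=f(\zeta_j)\ne0$, so that $F_k=F_0$.

Let $\Theta(\varphi)$ be a continuous argument of $f(\tau e^{\mathrm i\varphi})$. It is $2\pi$-periodic because $f$ has no zero in the disc. For $|u|>1$,

$$\operatorname{Re}\frac1{1-u}=\frac12+\frac{1-|u|^2}{2|1-u|^2}<\frac12.$$

Summing over the at most $k$ zeros $\xi$ of $f$, counted with multiplicity, we obtain at $\zeta=\tau e^{\mathrm i\varphi}$

$$\Theta'(\varphi)=\operatorname{Re}\frac{\zeta f'(\zeta)}{f(\zeta)}=\sum_\xi\operatorname{Re}\frac1{1-\xi/\zeta}<\frac k2.$$

The increments $\Delta_j=\Theta(\varphi_{j+1})-\Theta(\varphi_j)$ therefore satisfy

$$\Delta_j<\pi,\qquad\sum_{j=0}^{k-1}\Delta_j=0.\tag{4.11}$$

Next, summing the geometric series in $f$ gives

$$F_j=c_0+\frac{c_1}{1-\zeta_j},\qquad c_0=1-\omega r+(\omega-1)\lambda^{-1},\quad c_1=\omega r(1-\lambda^{-1})\ne0.$$

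Since $\tau>1$, the Möbius map $\zeta\mapsto c_0+c_1/(1-\zeta)$ has its pole inside the circle $|\zeta|=\tau$. It thus sends this circle, traversed counterclockwise, to a circle traversed clockwise. Hence $F_0,\dots,F_{k-1}$ are the vertices of a convex polygon in clockwise order. For $k=2$, the polygon is a segment.

Suppose the polygon contains $0$. Then $0$ lies on or to the right of each directed edge $F_j\to F_{j+1}$. This says that $\operatorname{Im}(\overline{F_j}F_{j+1})\le0$, that is, $\sin\Delta_j\le0$. As $\Delta_j<\pi$, we get $\Delta_j\le0$ for all $j$, and (4.11) forces every $\Delta_j$ to vanish. All the $F_j$ then lie on one open ray from the origin, so their convex hull does not contain $0$. This is a contradiction. ∎

#### 4.3.2. Convergence Rates.

**Theorem 4.12.** *Suppose Assumption 1 holds and $A$ has imbalance at most $k$, where $k\ge2$ is an integer. Then, for every $\omega\in(0,2)$,*

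$$\rho\big(C_\omega(A)\big)\le\rho\big(C_\omega(E_k)\big)=\max\big\{|\zeta|^{-k}:f(\zeta)=0\big\}.\tag{4.12}$$

*In particular, $E_n$ maximizes $\rho(C_\omega)$ among all $n\times n$ positive definite matrices with unit diagonal and smallest eigenvalue $\mu$.*

*Proof.* Let $\lambda\ne0$ be an eigenvalue of $C_\omega(A)$. Then $|\lambda|<1$. By Lemmas 4.10 and 4.11, $f$ has a zero $\zeta$ with $|\zeta|\le|\lambda|^{-1/k}$. Hence $\rho(C_\omega(A))$ is at most the maximum in (4.12). This applies to $A=E_k$ as well.

Conversely, let $f(\zeta)=0$, so that $\zeta\ne0$. Take $A=E_k$ and $t_i=i$. For each $i$, the residues $m_{ij}$ with $j\ne i$ run through $1,\dots,k-1$. Thus $y=\mathbb 1$ solves (4.9), and $\zeta^{-k}$ is an eigenvalue of $C_\omega(E_k)$.

The last assertion follows from $\sigma\le n$. ∎

We now return to $\omega=1$ and write $g_k(\mu)=\rho(C(E_k))$. The following estimate is proved in Appendix A.

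**Lemma 4.13.** *Let $\alpha_k=2\sin^2(\pi/k)$. For all $k\ge2$ and $\mu\in(0,1)$, we have $g_k(\mu)\le(1-\mu)^{\alpha_k}$, with equality for $k=2,3$. Moreover, $\log g_k(\mu)/\log(1-\mu)\to\alpha_k$ as $\mu\to0$.*

**Corollary 4.14.** *Let $2\le k\le n$ be integers. If Assumption 1 holds and $\sigma\le k$, then*

$$\rho(C)\le(1-\mu)^{2\sin^2(\pi/k)},\qquad\frac{\mathcal R(C)}{\overline{\mathcal R}(R)}\ge2\sin^2(\pi/k)\,\nu_n.\tag{4.13}$$

*The infimum of the ratio of rates over these matrices is exactly $2\sin^2(\pi/k)$. CCD is strictly faster than RCD on all of them if and only if $k\le4$. The same statements hold for the subclass of matrices swept along a proper $k$-coloring.*

*Proof.* Theorem 4.12, Lemma 4.13 and (3.1) give (4.13). The matrix $E_k\oplus I_{n-k}$ belongs to both classes, and its ratio of rates tends to $\alpha_k$ as $\mu\to0$. Finally, $\alpha_2=2$, $\alpha_3=3/2$, $\alpha_4=1$ and $\alpha_k<1$ for $k\ge5$, while $\nu_n>1$. ∎

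**Remark 3.** Every planar graph is 4-colorable [12]. It therefore has a single order in which CCD beats RCD for all positive definite matrices with that graph. In contrast, if a graph contains a clique on five vertices, then some matrix with that graph makes CCD slower than RCD in every order. To construct it, place $E_5$ with small $\mu$ on the clique and give the other edges sufficiently small nonzero entries. The claim follows from the permutation invariance of $E_5$ and the continuity of both rates.

## 5. Numerical Examples.

The table evaluates the formulas above to three decimals. The columns $h_3$ and $h_4$ are the exact worst values of $\rho(C)$ for M-matrices of imbalance at most $3$ and $4$. The columns $g_3$ and $g_4$ are the exact worst values for arbitrary signs. In each row, $\rho(R)$ exceeds the last entry.

| $\mu$ | $(1-\mu)^2$ | $h_3$ | $h_4$ | $\frac{1-\mu}{1+\mu}$ | $g_3$ | $g_4$ | $1-\mu$ |
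|---|---|---|---|---|---|---|---|
| $1/10$ | 0.810 | 0.811 | 0.812 | 0.818 | 0.854 | 0.898 | 0.900 |
| $1/2$ | 0.250 | 0.263 | 0.277 | 0.333 | 0.354 | 0.458 | 0.500 |
| $5/6$ | 0.028 | 0.037 | 0.047 | 0.091 | 0.068 | 0.111 | 0.167 |

Some standard problems have small imbalance without any reordering. If $A_{ij}=0$ for $|i-j|>b$, then $t_i=i$ shows that $\sigma\le b+1$. In the natural order, CCD is thus more than $3/2$ times as fast as RCD on every positive definite pentadiagonal matrix, and faster than RCD on every heptadiagonal one.

For a nine-point stencil on a rectangular grid swept row by row, assign $t=2p+q$ to the point in row $p$ and column $q$ (compare [1]). This satisfies (4.1) with $s=4$, so CCD beats RCD whatever the signs of the coefficients.

## 6. Conclusion.

The imbalance of the update order determines the exact range of the rate of CCD on M-matrices, and the circular chromatic number determines the minimax order. For arbitrary signs, the equicorrelation matrix is the exact worst case for each number of colors, and CCD always beats RCD with up to four colors. The second result is sharp over the class $\sigma\le k$. We have not determined the worst case with arbitrary signs for each individual graph, and our sample-path comparison covers only M-matrices and their sign conjugates.

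## Appendix A. Proof of Lemma 4.13.

Here $f(\zeta)=1+r(\zeta+\dots+\zeta^{k-1})$. Write $\alpha=\alpha_k$ and $\epsilon=\mu/r$, so that $1+\epsilon=1/r$. Let $\zeta$ be a zero of $f$ and put $\tau=|\zeta|$. By (4.12), $\tau>1$, and the required inequality is $\tau^k\ge r^{-\alpha}$.

Multiplying $f(\zeta)=0$ by $1-\zeta$ gives

$$r\zeta^k+\mu\zeta=1.\tag{A.1}$$

Since $r+\mu=1$, expanding the squares shows that

$$r|\zeta^k|^2+\mu|\zeta|^2-1=r|\zeta^k-1|^2+\mu|\zeta-1|^2.$$

Also $\zeta^k-1=\epsilon(1-\zeta)$ and $r\epsilon^2+\mu=\epsilon$. Therefore

$$r(\tau^{2k}-1)+\mu(\tau^2-1)=\epsilon\,|1-\zeta|^2.\tag{A.2}$$

**The limit.** As $\mu\to0$, the zeros of $f$ converge to the $k$th roots of unity $\eta\ne1$. By (A.2), the zero near $\eta$ satisfies $(\tau^{2k}-1)/\mu\to|1-\eta|^2$. The least of these limits is $2\alpha$. Hence $-\log g_k(\mu)=\alpha\mu+o(\mu)$.

**The inequality for $k\le4$.** For $k=2$, the only zero is $-1/r$, so $g_2=r^2$. For $k=3$, the zeros are non-real conjugates with product $1/r$, so $g_3=r^{3/2}$.

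For $k=4$, $f$ is strictly increasing on $\mathbb R$ and $f(-1)=\mu>0$. Its real zero is $-x$, where $x>1$ and $x(x^2-x+1)=1/r$. The product of the moduli of all three zeros is $1/r$, so the other two have $\tau^2=x^2-x+1$. This number lies strictly between $x$ and $x^2$. Thus $g_4=(x^2-x+1)^{-2}<r$.

**The inequality for $k\ge5$.** Now $\alpha\le\alpha_5<7/10$. Since $f$ has real coefficients and no positive zero, we may assume that $\zeta=\tau e^{\mathrm i\varphi}$ with $0<\varphi\le\pi$. Put $\delta=2\pi-k\varphi$. Then (A.1) reads

$$r\tau^ke^{-\mathrm i\delta}+\mu\tau e^{\mathrm i\varphi}=1.\tag{A.3}$$

Taking imaginary parts, before and after multiplying by $e^{\mathrm i\delta}$, gives

$$r\tau^k\sin\delta=\mu\tau\sin\varphi,\qquad\sin\delta=\mu\tau\sin(\varphi+\delta).\tag{A.4}$$

*Case 1: $\delta>\pi/2$.* Here $0<\varphi<\pi/2$ and $\delta<2\pi$. The first identity in (A.4) gives $\delta<\pi$. The second then gives $\varphi+\delta<\pi$, that is, $\varphi>1/q$ with $q=(k-1)/\pi$.

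Since $\cos\delta<0$, the real part of (A.3) gives $\mu\tau\cos\varphi>1$. Consequently,

$$\tau^k>\mu^{-k}>e^{kr},\qquad r\tau^k\ge\mu\tau\sin\varphi>\tan\varphi>1/q.$$

The first estimate shows $\tau^k>e$ if $kr\ge1$. The second shows $\tau^k>\pi>e$ if $kr<1$. Using $1+\log q\le q$, we obtain

$$\tau^k=(\tau^k)^\alpha(\tau^k)^{1-\alpha}>(qr)^{-\alpha}e^{1-\alpha}\ge r^{-\alpha}e^{1-\alpha q}.$$

It remains to check that $\alpha q<1$. For $k=5$, we have $\alpha q<2.8/\pi<1$. For $k\ge6$, we have $\alpha q\le2\pi(k-1)/k^2\le10\pi/36<1$.

*Case 2: $\delta\le\pi/2$.* We first show that

$$|1-\zeta|^2\ge2\alpha\,(1-\mu/2).\tag{A.5}$$

We have $|1-\zeta|^2\ge4\tau\sin^2(\varphi/2)$. If $\delta\le0$, then $\varphi\ge2\pi/k$ and (A.5) follows.

Otherwise put $u=\delta/\pi\in(0,1/2]$, so that $\varphi/2=(1-u/2)\pi/k$. Concavity of the sine gives

$$|1-\zeta|^2\ge2\alpha\,\tau(1-u/2)^2\ge2\alpha\,\tau(1-u).$$

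If $u\le\mu/2$, this implies (A.5) because $\tau>1$. If $u>\mu/2$, we use $2u\le\sin\delta\le\mu\tau$, where the second inequality comes from (A.4). Since $u(1-u)$ increases on $[0,1/2]$,

$$\tau(1-u)\ge\frac{2u(1-u)}\mu\ge1-\frac\mu2.$$

This proves (A.5).

Suppose now that $\tau^k\le r^{-\alpha}$, that is, $\tau^{2k}\le(1+\epsilon)^{2\alpha}$. The function $x\mapsto(1+\epsilon)^x$ is convex and $2\alpha<7/5$. Together with $(1+\epsilon)^{7/5}\le(1+\epsilon)(1+2\epsilon/5)$, this yields

$$\tau^{2k}-1\le\frac{2\alpha}{7/5}\Big((1+\epsilon)^{7/5}-1\Big)\le2\alpha\epsilon\Big(1+\frac{2\epsilon}7\Big).$$

Similarly, $\tau^2-1\le(1+\epsilon)^{2\alpha/k}-1\le2\alpha\epsilon/5$. Substituting both bounds into (A.2) gives

$$|1-\zeta|^2\le2\alpha\Big(r+\frac{2\mu}7+\frac\mu5\Big)=2\alpha\Big(1-\frac{18\mu}{35}\Big),$$

which contradicts (A.5). Hence $\tau^k>r^{-\alpha}$. ∎

## Appendix B. Proof of Proposition 4.8.

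The second inequality follows from (4.6) and (4.7). For the first, note that $\Pi_N$ is a product of bounded, independent and identically distributed matrices. By the Furstenberg–Kesten theorem [3], $N^{-1}\log\|\Pi_N\|$ converges almost surely to $\lim_NN^{-1}\mathbb E\log\|\Pi_N\|$. It therefore suffices to prove

$$\mathbb E\log\|\Pi_N\|\ge\frac Nn\log r.\tag{B.1}$$

Choose a connected component $V$ of the graph on which $B$ has spectral radius $r$. Let $v$ be a unit vector with $Bv=rv$ that is positive on $V$ and zero elsewhere. For $i,j\in V$, put $P_{ij}=B_{ij}v_j/(rv_i)$. Then $P$ is a stochastic matrix, and the symmetry of $B$ gives $\sum_iv_i^2P_{ij}=v_j^2$.

Start RCD at $x^0=v$. An update replaces $x_i$ by $(Bx)_i$. Every vertex of $V$ has a neighbor, so the iterates remain positive on $V$. Define

$$\phi_i=\log(x_i/v_i),\qquad\Phi(x)=\sum_{i\in V}v_i^2\phi_i.$$

By Jensen's inequality, updating $i\in V$ replaces $\phi_i$ by

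$$\log\Big(r\sum_jP_{ij}e^{\phi_j}\Big)\ge\log r+\sum_jP_{ij}\phi_j.$$

Updates outside $V$ do not change $\Phi$. Hence the conditional expectation of the change of $\Phi$ in one iteration is at least

$$\frac1n\sum_{i\in V}v_i^2\Big(\log r+\sum_jP_{ij}\phi_j-\phi_i\Big)=\frac{\log r}n.$$

As $\Phi(v)=0$, we obtain $\mathbb E\,\Phi(x^N)\ge(N/n)\log r$. A second use of Jensen's inequality gives $\Phi(x^N)\le\log(v^Tx^N)\le\log\|\Pi_N\|$, and (B.1) follows. ∎
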